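# A Short Proof of Throughput-Optimality for Multiresource-Job Scheduling with Continuous Requirements

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the continuous multiresource-job (MRJ) model, jobs arrive as a Poisson process, have exponential durations, and request continuously distributed amounts of several resources. Yao, Kowalik and Grosof proved that the family of discretized MaxWeight policies is throughput-optimal in this model when the requirement distribution has a Lipschitz density. Their proof rounds schedules down, compares the densities of neighboring buckets, and repairs three classes of exceptional job types.

We give a short proof that needs none of these steps. A busy cycle contains finitely many jobs, and almost surely no set of them fills a resource exactly. Hence the whole cycle survives rounding up to a fine enough grid, and dominated convergence yields the MaxWeight drift condition. The proof assumes only that the requirement for each resource has no atoms, so no density is needed. For Lipschitz densities, we also give an explicit discretization parameter.

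**Keywords:** Multiresource jobs, MaxWeight, Discretization, Throughput-optimality, Busy cycle

## 1 Introduction

A server in a computing cluster runs several jobs at once, as long as their combined demands for CPU, memory and other resources fit within its capacities. When jobs fall into finitely many classes, MaxWeight keeps such a server stable whenever any policy does [2, 3]. In cluster traces, however, two jobs seldom make the same request.

Yao, Kowalik and Grosof [1] therefore model the requirements by a continuous distribution. Their $K$-discretized MaxWeight policy ($K$-MW) rounds each requirement up to a multiple of $1/K$ and runs MaxWeight on the resulting types. Their main theorem states that, if the requirement density is Lipschitz, every stabilizable system is stabilized by some $K$-MW policy.

The obstacle is that jobs which fit together may no longer fit after rounding up. In [1], this is avoided by rounding the schedules of a stable policy *down*. The service then lands in the wrong buckets, and most of the proof goes into controlling this error. This suggests a question:

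> *Can the schedules of a stable policy simply be rounded up?*

We show that they can, apart from an amount of work that vanishes as $K$ grows. A policy can only combine jobs that have actually arrived. If the requirement for each resource has no atoms, then almost surely every feasible combination leaves some room in every resource. Only finitely many combinations exist in one busy cycle, so all of them tolerate a fine enough grid. For a fixed large $K$, we charge the rare cycles that do not tolerate it as though their jobs were served one at a time. The idle period at the start of the cycle pays for this charge.

This proves the main theorem of [1] under a weaker hypothesis, without using any lemma from that paper.

The remaining sections proceed as follows:

- Section 2 discusses earlier results and compares the proofs.
- Section 3 defines the system and the policy.
- Section 4 states the theorems.
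- Section 5 proves them. The proof of throughput-optimality is contained in Sections 5.1 and 5.2.

## 2 Prior Work

We first recall the finite-class theory and then turn to the two closest results.

### 2.1 Scheduling with Finitely Many Job Classes

MaxWeight and its quadratic Lyapunov function are due to Tassiulas and Ephremides [2]. Maguluri, Srikant and Ying [3] applied them to multiresource jobs. Chen, Grosof and Berg [4] reached the same stability region without preemption, using Markovian Service Rate policies. Our Lemma 1 is the classical drift calculation, a version of which is [1, Lemma 1]. We include its proof for completeness.

### 2.2 Scheduling with Continuous Resource Requirements

Psychas and Ghaderi [5, Theorem 1] study a discrete-time model with one resource and a general requirement distribution. They bound the maximum throughput between those of a rounded-up and a rounded-down system. They then close the gap using partitions adapted to the distribution.

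For several resources and a uniform grid, the only earlier proof we know is that of [1, Theorem 1]. Its core is [1, Lemma 4], which Table 1 compares with our argument.

| Ingredient | Proof in [1] | Proof of Theorem 1 here |
|---|---|---|
| Assumption on requirements | Lipschitz joint density | Atomless marginals |
| Use of the stable policy | Stationary law of its schedules | One busy cycle |
| Distribution over discretized options | Constructed explicitly | Not needed |
| Exceptional job types | Three classes, bounded separately | None |
| Density estimates | Supremum bound and comparison of neighboring buckets | None |
| Choice of $K$ | Balancing error terms | Dominated convergence |

*Table 1: The two proofs of throughput-optimality.*

The device of serving leftover jobs one at a time comes from [1], where it handles the exceptional types. Our Lemma 2 is a standard busy-cycle form of Little's law [6], obtained from Wald's identity. The step we have not seen elsewhere is Lemma 3, which controls rounding through the absence of exact fits in a busy cycle.

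## 3 Model

We use the model of [1], with the same discretization parameter for every resource.

### 3.1 The Multiresource-Job System

A server has $d$ resources, each of capacity $1$. Jobs $n=1,2,\dots$ arrive according to a Poisson process of rate $\lambda>0$. Job $n$ has a requirement $V_n=(V_{n,1},\dots,V_{n,d})\in(0,1]^d$, distributed as $V$, and a duration $D_n\sim\mathrm{Exp}(1)$. The arrival process, the requirements and the durations are all independent. We say that $V$ has *atomless marginals* if none of its coordinates takes any single value with positive probability.

A finite set $S$ of jobs is *feasible* if $\sum_{n\in S}V_{n,l}\le1$ for every resource $l$. Based on the current state, a policy selects a feasible set $S(t)$ of present jobs to serve at time $t$. Preemption is allowed, and job $n$ leaves once it has been served for a total time $D_n$.

Start the system empty. Let $A$ be the first arrival time, so that $\mathbb EA=1/\lambda$. Let $T$ be the first time after $A$ at which the system is empty. We call $[0,T]$ the *busy cycle*. The policy is *stable* if the empty state is positive recurrent, that is, if $\mathbb ET<\infty$.

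### 3.2 The $K$-Discretized MaxWeight Policy

Fix an integer $K\ge1$. A job with requirement $v$ has *type*
$$\tau(v)=(\lceil Kv_1\rceil,\dots,\lceil Kv_d\rceil)\in\Gamma_K:=\{1,\dots,K\}^d .$$
Type-$i$ jobs arrive at rate $\Lambda_i=\lambda\,\mathbb P(\tau(V)=i)$. With $\mathbb N=\{0,1,\dots\}$, the set of *service options* is
$$C_K=\Big\{M\in\mathbb N^{\Gamma_K}:\ \sum_{i\in\Gamma_K} i_l\,M_i\le K\ \text{ for } l=1,\dots,d\Big\}.$$
For a nonnegative vector $q$ indexed by types, define the maximum weight
$$W(q)=\max_{M\in C_K}\langle M,q\rangle .$$
An option contains at most $K$ jobs, and a single job of any type is an option. Thus
$$\sum_iM_i\le K\quad\text{for } M\in C_K,\qquad\text{and}\qquad \max_i q_i\le W(q). \tag{1}$$

When $q_i$ jobs of each type $i$ are present, **$K$-MW** picks $M\in C_K$ with $\langle M,q\rangle=W(q)$ and serves $\min(q_i,M_i)$ jobs of type $i$. Ties are broken by any fixed rule depending on $q$. The vector of queue lengths is then a continuous-time Markov chain.

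## 4 Main Results

Our main result is the throughput-optimality of the $K$-MW family under atomless marginals.

**Theorem 1 (Throughput-optimality of $K$-MW).** *In the model of Section 3, suppose that $V$ has atomless marginals. If some policy is stable, then $K$-MW is stable for all sufficiently large $K$.*

Section 5.2 contains the proof. Every distribution with a density has atomless marginals, so Theorem 1 implies [1, Theorem 1], with $\vec K=(K,\dots,K)$. It also covers discontinuous and unbounded densities, as well as requirements with no joint density, such as $V=(U,1-U)$ with $U$ uniform on $(0,1)$.

*Proof Sketch:* MaxWeight is stable if $\langle\Lambda,q\rangle\le\rho W(q)$ for some $\rho<1$ and all $q\ge0$ (Lemma 1). By Little's law, $\langle\Lambda,q\rangle$ is the average $q$-weight in service under the given stable policy (Lemma 2). This weight is zero during the idle period, and it is at most $W(q)$ throughout any cycle that survives rounding. The remaining cycles contribute negligibly for large $K$ (Lemma 3). $\square$

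Dominated convergence does not supply a value of $K$. For Lipschitz densities, the proof in [1] does supply one, of order $\epsilon^{-2}$, where $\epsilon$ is the fraction of time that the system is empty under the stable policy. Our lemmas give a value of order $\epsilon^{-1}$.

**Theorem 2 (An explicit discretization parameter).** *In the model of Section 3, suppose that $V$ has a density that is $C$-Lipschitz on $(0,1]^d$ in the Euclidean norm. Suppose that some policy is stable, and let $\epsilon=1/(\lambda\,\mathbb ET)$ for that policy. Then $K$-MW is stable whenever*
$$K>\frac{\lambda c}{\epsilon},\qquad\text{where } c=d+(d+1)C\sqrt d .$$

Section 5.3 proves Theorem 2, which is not used for Theorem 1.

## 5 Proofs

Section 5.1 reduces the stability of $K$-MW to one inequality. Section 5.2 verifies that inequality for large $K$, and Section 5.3 quantifies it for Lipschitz densities.

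Apart from optional stopping and the convergence theorems for integrals, the two theorems rely on one outside result.

**Foster's criterion** [7, 8]. *An irreducible continuous-time Markov chain on a countable state space, with bounded total jump rates, is positive recurrent if some function $L\ge0$ has a drift $\Delta L$ that is finite everywhere and at most $-1$ outside a finite set.* Here $\Delta$ denotes the generator of the chain.

### 5.1 Sufficient Stability Condition for $K$-MW

**Lemma 1.** *$K$-MW is stable if there is a $\rho\in(0,1)$ such that*
$$\langle\Lambda,q\rangle\le\rho\,W(q)\qquad\text{for all } q\in[0,\infty)^{\Gamma_K}. \tag{2}$$

*Proof.* Take as states the vectors $q\in\mathbb N^{\Gamma_K}$ supported on the types with $\Lambda_i>0$. Arrivals lead from $0$ to every state. If $q\ne0$, then $W(q)>0$, so some job is in service. Departures therefore lead from every state to $0$, and the chain is irreducible. Its total jump rate is at most $\lambda+K$.

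Let $L(q)=\sum_iq_i^2$. Let $M$ be the option chosen at $q$, and let $s_i=\min(q_i,M_i)$ be the departure rate of type $i$. We have $s_iq_i\ge M_iq_i-M_i^2$, since either $s_i=M_i$ or the right side is negative. By (1) and (2),
$$
\begin{aligned}
\Delta L(q)&=\sum_i\Lambda_i(1+2q_i)+\sum_is_i(1-2q_i)\\
&\le\lambda+K+2K^2+2\langle\Lambda,q\rangle-2W(q)\\
&\le\lambda+K+2K^2-2(1-\rho)\max_iq_i .
\end{aligned}
$$
This is at most $-1$ outside a finite set, so Foster's criterion applies. $\square$

### 5.2 Proof of Theorem 1: Throughput-Optimality of the $K$-MW Family

We first record how much service a stable policy delivers in a busy cycle.

**Lemma 2 (Little's law over a busy cycle).** *For any requirement distribution, any stable policy, and any bounded measurable $g\ge0$,*
$$\mathbb E\int_A^T\sum_{n\in S(t)}g(V_n)\,dt=\lambda\,\mathbb ET\;\mathbb Eg(V).$$

*Proof.* Let $X(t)$ be the sum of $D_n\,g(V_n)$ over the jobs that have arrived by time $t$. Each job that arrives by time $T$ is served for exactly its duration within $[A,T]$. The integral therefore equals $X(T)$.

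Consider the filtration that reveals each job's requirement and duration when the job arrives. Since $X$ is a compound Poisson process, $X(t)-\lambda t\,\mathbb Eg(V)$ is a martingale for this filtration, and $T$ is a stopping time. Optional stopping gives $\mathbb EX(T\wedge t)=\lambda\,\mathbb E[T\wedge t]\,\mathbb Eg(V)$. Let $t\to\infty$ and apply monotone convergence. $\square$

The next lemma is the key step.

**Lemma 3 (Rounding up a busy cycle).** *If $V$ has atomless marginals and some policy is stable, then there is a $\rho\in(0,1)$ such that (2) holds for all sufficiently large $K$.*

*Proof.* Run the stable policy for one busy cycle. Let $B_K$ be the event that some feasible set $S$ of jobs from this cycle fails to fit after rounding, meaning that $\sum_{n\in S}\lceil KV_{n,l}\rceil>K$ for some $l$.

*Step 1: Almost surely, $B_K$ occurs for only finitely many $K$.* Fix a finite nonempty set $S$ of job indices and a resource $l$. Conditioning on all but one summand, and using the absence of atoms, gives
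$$\mathbb P\Big(\sum_{n\in S}V_{n,l}=1\Big)=0 .$$
There are countably many pairs $(S,l)$. So, almost surely, every feasible $S$ satisfies $\sum_{n\in S}V_{n,l}<1$ for every $l$, and hence
$$\sum_{n\in S}\lceil KV_{n,l}\rceil\le K\sum_{n\in S}V_{n,l}+|S|\le K\qquad\text{for all large } K .$$
The cycle almost surely contains finitely many jobs, and thus finitely many sets $S$. Therefore $\mathbf 1_{B_K}\to0$ almost surely.

*Step 2: The idle period pays for $B_K$.* Let $Z=\int_A^T|S(t)|\,dt$ be the total work in the cycle. Lemma 2 with $g=1$ shows that $\mathbb EZ<\infty$. By dominated convergence, all sufficiently large $K$ satisfy
$$\mathbb E[Z\,\mathbf 1_{B_K}]\le\frac1{2\lambda}.$$

Fix such a $K$ and a deterministic vector $q\ge0$, and let $t\in[A,T]$. Outside $B_K$, the types of the jobs in $S(t)$ form a service option, so their total weight is at most $W(q)$. On $B_K$, each individual job has weight at most $W(q)$, by (1). In both cases,
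$$\sum_{n\in S(t)}q_{\tau(V_n)}\le W(q)\big(1+|S(t)|\,\mathbf 1_{B_K}\big).$$
Integrate over $[A,T]$ and take expectations. Lemma 2 with $g(v)=q_{\tau(v)}$ evaluates the left side, and we obtain
$$\mathbb ET\,\langle\Lambda,q\rangle\le W(q)\Big(\mathbb ET-\frac1\lambda+\mathbb E[Z\,\mathbf 1_{B_K}]\Big)\le W(q)\Big(\mathbb ET-\frac1{2\lambda}\Big).$$
This is (2) with $\rho=1-1/(2\lambda\,\mathbb ET)$, which lies in $(0,1)$ because $1/\lambda\le\mathbb ET<\infty$. $\square$

**Theorem 1 (restated).** *In the model of Section 3, suppose that $V$ has atomless marginals. If some policy is stable, then $K$-MW is stable for all sufficiently large $K$.*

*Proof of Theorem 1.* Lemma 3 gives (2) for all sufficiently large $K$, and Lemma 1 then gives stability. $\square$

**Remark 1 (The nonpreemptive family).** Condition (2) implies that $\Lambda/\rho$ lies in the convex hull of $C_K$. Indeed, deleting jobs from an option leaves an option, so every real vector $y$, with positive part $y^+$, satisfies
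$$\langle\Lambda/\rho,y\rangle\le\langle\Lambda/\rho,y^+\rangle\le W(y^+)=\max_{M\in C_K}\langle M,y\rangle .$$
Hence no hyperplane strictly separates $\Lambda/\rho$ from $C_K$.

By [4, Theorem 4], a finite-class system with $\mathrm{Exp}(1)$ durations has a stable nonpreemptive Markovian Service Rate policy whenever $(1+\delta)\Lambda$ lies in the convex hull of its service options for some $\delta>0$. Thus Lemma 3 also extends the nonpreemptive result [1, Theorem 2] to atomless marginals.

**Remark 2 (Theorem 1 can fail with atoms).** Let $d=1$, fix an irrational $\alpha\in(1/2,2/3)$, and let $V$ equal $\alpha$ or $1-\alpha$ with equal probability. Reserving room for one job of each size gives two independent M/M/1 queues, which are stable for $\lambda<2$.

However, $\lceil K\alpha\rceil+\lceil K(1-\alpha)\rceil=K+1$ for every $K$. So $K$-MW serves either one large job or at most two small ones. If it is stable, Lemma 2 with $g(\alpha)=1$ and $g(1-\alpha)=1/2$ forces $\lambda<4/3$. The same loss factor of $2/3$ for fixed partitions appears in [5, Proposition 2].

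### 5.3 Proof of Theorem 2: An Explicit Discretization Parameter

Here we combine Lemmas 1 and 2 with the rounding-down idea of [1].

*Proof of Theorem 2.* Fix $q\ge0$ and let $h=(1/K,\dots,1/K)$. Extend $q$ by zero to $\mathbb Z^d$, extend the density $f$ by zero to $\mathbb R^d$, and define $\tau$ on $\mathbb R^d$ by the same formula.

For $v\in(0,1]^d$, we have $0\le\tau(v-h)\le Kv$ coordinatewise. So, for a feasible set $S$, those vectors $\tau(V_n-h)$ with $n\in S$ that lie in $\Gamma_K$ form a service option. The others have weight zero. Hence $\sum_{n\in S}q_{\tau(V_n-h)}\le W(q)$, and Lemma 2 gives
$$\lambda\int q_{\tau(v)}f(v+h)\,dv=\lambda\,\mathbb E\,q_{\tau(V-h)}\le(1-\epsilon)W(q).$$
The function $q_{\tau(v)}$ takes values in $[0,W(q)]$ and vanishes outside $(0,1]^d$. Therefore
$$\langle\Lambda,q\rangle=\lambda\int q_{\tau(v)}f(v)\,dv\le\Big(1-\epsilon+\lambda\int_{(0,1]^d}|f(v)-f(v+h)|\,dv\Big)W(q).$$

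On $(0,1-1/K]^d$, the last integrand is at most $C\sqrt d/K$. The rest of the cube has volume at most $d/K$, and there the integrand equals $f(v)$. Integrating $f(v)\le f(u)+C\sqrt d$ over $u\in(0,1]^d$ shows that $f(v)\le1+C\sqrt d$. The integral is thus at most $c/K$.

Consequently, (2) holds with $\rho=1-\epsilon+\lambda c/K$. This is less than $1$ when $K>\lambda c/\epsilon$, and Lemma 1 completes the proof. $\square$

## 6 Conclusion

With Poisson arrivals, exponential durations and atomless marginals, the throughput-optimality of discretized MaxWeight follows from the standard drift calculation, Little's law, and the absence of exact fits in a busy cycle. Smoothness of the requirement distribution enters only in our explicit bound on $K$. We have not determined whether the order $\epsilon^{-1}$ in that bound is optimal, or what rates are possible without a density.
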